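# Correlated Logistic Models Are Learnable Independently of the Number of Labels Exactly When They Have No First-Order Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correlated logistic model multiplies independent logistic regressions by a factor that couples the labels. For every family of such factors, of any interaction order, and every convex Lipschitz label-wise loss, we determine the exact excess risk attainable with a sample size independent of the number of labels. This *floor* is given by a variational formula in the free energy. It vanishes for all such losses if and only if the family has no first-order phase transition, and the same condition characterizes label-independent generalization bounds. One kernel learner per label attains the floor, and a learner that is told the true correlations cannot beat it. For three standard pairwise families, the Hamming floor is exactly half the spontaneous magnetization; on the pixel grid it is given by the Onsager–Yang formula. For unknown pairwise correlations of width $W$, the minimax excess Hamming risk has order $n^{-1/4}$ if $W<1$, has order $n^{-1/8}$ if $W=1$, and does not tend to zero if $W>1$.

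## I. Introduction

Multilabel classification assigns a vector $y\in\{-1,1\}^m$ to an instance $x$. In image tagging and segmentation the labels are correlated, and their number $m$ may far exceed the number $n$ of examples. Two questions recur: what is gained by modelling the correlations [2], and how far the dependence on $m$ can be removed from learning guarantees when correlations are present [3]. The relevant work falls into two groups.

- *By bounding norms.* For separately scored labels, Hamming-loss bounds need not depend on $m$ [4]. For coupled labels, margin and stability bounds [5]–[7] control a surrogate risk or assume stable inference. They do not decide when the Bayes risk can be approached. The closest work to our upper bound is by Magen and Shamir [8]. They show that Lipschitz functions of a Frobenius-bounded linear map have size-independent sample complexity $\exp(\tilde\Theta(\varepsilon^{-2}))$. The marginals of correlated labels, however, need not even be equicontinuous as $m$ grows.

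- *By learning the graphical model.* Some structure learning algorithms fail near phase transitions [9]. Still, for bounded-width Ising models, $O(\log m)$ samples estimate every coupling to a fixed accuracy at any temperature [10]. Learning to sample has a *computational* transition at spectral diameter one [11]. The transition found here concerns prediction and is information-theoretic.

### A. Label-Independent Generalization

Li, Xie, You, Bian and Tao [1] study the model $p(y|x)\propto p_{lr}(y|x)q(y)$, where $p_{lr}$ is a product of logistic regressions. They call it CorrLog when $\log q$ is quadratic, and they state a generalization bound independent of $m$. The proof of their Theorem 1 applies $\sum a_j^2\ge\frac12(\sum a_j)^2$ to $m(m+1)/2$ numbers. This fails already for three equal numbers, so their argument leaves the question of label independence open.

We settle the question for losses that average over labels. We do not treat the exact-match loss used in the bound of [1]. With bounded fields and bounded total coupling per label, every label vector has probability $e^{-\Omega(m)}$, so that loss tends to one for every predictor.

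### B. Motivation and Organization

If an arbitrarily small change of the scores can switch a positive fraction of the labels, then weights of bounded norm can store arbitrarily many independent decisions. We show that this is the only obstruction, and we compute its exact cost.

Section II defines the problem, with notation in Table I. Section III gives the algorithms. Section IV proves the formula for the floor (Theorem 1) and characterizes label-independent generalization (Theorem 2). Section V evaluates the floor for CorrLog. Section VI determines learning rates, and Section VII shows that the floor already occurs with a single feature.

**Table I. Notation.**

| Symbol | Meaning |
|---|---|
| $\mathcal Q$ | family of correlation factors $q$ |
| $A(h)$, $f(h)$ | free energy and mean label vector at field $h$ |
| $\mathcal E_n$ | minimax excess risk of blind learners |
| $\mathcal E_n^\circ$ | minimax excess risk of informed learners |
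| $\Phi,\omega,\rho$ | measures of sensitivity to small fields |
| $\kappa$ | the floor |

## II. Correlated Logistic Model

### A. Model and Minimax Risks

A *correlation factor* is a nonzero function $q:\{-1,1\}^m\to[0,\infty)$. For a field $h\in\mathbb R^m$, put
$$A(h)=\log\sum_y q(y)e^{\langle h,y\rangle},\qquad p_h(y)=q(y)e^{\langle h,y\rangle-A(h)},\qquad f(h)=\nabla A(h)=\mathbb E_h y .$$
The function $A$ is convex and 1-Lipschitz for $\|\cdot\|_1$, and
$$\mathrm{KL}(p_h\|p_{h+\delta})=A(h+\delta)-A(h)-\langle\delta,f(h)\rangle\le 2\|\delta\|_1. \tag{1}$$

Fix $B>0$ and a family $\mathcal Q$ of factors, whose members may have any number of labels. A *model* draws $x$ from any distribution on the unit ball of $\mathbb R^D$, and then draws $y\sim p_{b+\beta x}$. Here $q\in\mathcal Q$, the dimension $D$ and the bias $b\in\mathbb R^m$ are arbitrary, and every row $\beta_i$ of $\beta$ has norm at most $B$.

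A *loss* is a function $\ell:[-1,1]\times\{-1,1\}\to[0,1]$ that is convex and 1-Lipschitz in its first argument. Write $\ell(a,y)=\ell_0(a)+\ell_1(a)y$, so that $|\ell_1|\le\frac12$. For $g,f\in[-1,1]^m$, define
$$L(g,f)=\frac1m\sum_i\big(\ell_0(g_i)+\ell_1(g_i)f_i\big),\qquad \mathrm{reg}(g,f)=L(g,f)-\min_{a\in[-1,1]^m}L(a,f).$$
There are two main examples.

- The *Hamming loss* $(1-ay)/2$ is the error probability of a random guess with mean $a$. Its regret is $(\|f\|_1-\langle g,f\rangle)/(2m)$.
- The *Brier loss* $(a-y)^2/4$ scores probability estimates. Its regret is $\|g-f\|^2/(4m)$.

A predictor $\hat g$ exceeds the Bayes risk by $\mathbb E_x\,\mathrm{reg}(\hat g(x),f(b+\beta x))$. A *blind* learner sees $n$ independent examples. An *informed* learner is also told $q$ and $b$. We write $\mathcal E_n$ and $\mathcal E_n^\circ$ for their minimax expected excess risks, with the supremum taken over all models, and hence over all $m$ and $D$.

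### B. Sensitivity to Small Fields

For $t>0$, define
$$\Phi(t)=\sup_{q\in\mathcal Q,\,h}\ \min_{g}\max_{a}\ \frac1{tm}\log\mathbb E_h\, e^{tm[L(g,y)-L(a,y)]},\qquad \kappa=\lim_{t\downarrow0}\Phi(t), \tag{2}$$
where $g,a\in[-1,1]^m$. The limit exists because $\Phi$ is nonnegative and, by Jensen's inequality, nondecreasing. Let $g_t(h)$ be the lexicographically first minimizer in (2); it is a Borel function of $h$. For the Hamming loss,
$$\kappa=\lim_{t\downarrow0}\ \sup_{q,h}\ \min_g\max_a\ \frac{A(h+t(a-g))-A(h)}{2tm}.$$

For a finitely valued random vector $X\in\mathbb R^m$, put $\mathrm{sd}(X)=(\mathbb E\|X-\mathbb EX\|^2/m)^{1/2}$. Let
$$\omega(r)=\sup_{q,h,\delta}\min_g\mathbb E\,\mathrm{reg}(g,f(h+\delta)),\qquad \rho(r)=\sup_{q,h,\delta}\mathrm{sd}\big(f(h+\delta)\big),$$
where $\delta$ ranges over finitely valued random vectors with $\|\delta\|_\infty\le r$.

We say that $\mathcal Q$ has a *first-order phase transition* if, along some sequence of factors and fields, $\|h-h'\|_\infty\to0$ while $\|f(h)-f(h')\|_1/m$ stays bounded away from zero. This is equivalent to $\rho(0+)>0$. For one direction take a two-valued $\delta$. For the other use $\mathrm{sd}(f(h+\delta))^2\le2\mathbb E\|f(h+\delta)-f(h)\|_1/m$.

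## III. Algorithms

Both algorithms use a standard fact [14, Ch. 14]. Run $n$ steps of stochastic gradient descent from $0$, with step size $\eta$, on convex $G$-Lipschitz losses in a Hilbert space. For every $w$, the expected risk of the averaged iterate exceeds that of $w$ by at most
$$\frac{\|w\|^2}{2\eta n}+\frac{\eta G^2}{2}. \tag{3}$$

### A. Blind Learning by Independent Kernel Machines

For $n\ge2$, set $\sigma^2=2/\log n$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k(x,x')=e^{\langle x,x'\rangle/\sigma^2}$. Let $\mathrm{clip}$ denote projection onto $[-1,1]$. The function $\tilde\ell(a,y)=\ell(\mathrm{clip}\,a,y)+|a-\mathrm{clip}\,a|$ is convex and 1-Lipschitz on $\mathbb R$.

> **Algorithm 1.** For each label $i$ separately:
> 1. Set $w_1=0\in\mathcal H$.
> 2. For $l=1,\dots,n$, set $w_{l+1}=w_l-n^{-3/4}\,\tilde\ell'\big(w_l(x^{(l)}),y_i^{(l)}\big)\,k(x^{(l)},\cdot)$, where $\tilde\ell'$ is a subgradient.
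> 3. Output $\hat g_i=\mathrm{clip}\big(\frac1n\sum_{l\le n}w_l\big)$.

Since $k(x,x)\le\sqrt n$, (3) shows that the expected risk of $\hat g_i$ is at most $n^{-1/4}$ above that of any $[-1,1]$-valued function in the unit ball of $\mathcal H$.

**Remark 1.** Algorithm 1 takes $O(n^2(D+m))$ operations. It performs no inference and uses neither $\mathcal Q$ nor $B$.

### B. Informed Learning by Likelihood

Given $q$ and $b$, apply stochastic gradient descent to $\beta\mapsto A(b+\beta x)-\langle b+\beta x,y\rangle$ with $\eta=B/(2\sqrt n)$. This loss is convex and $2\sqrt m$-Lipschitz in Frobenius norm, and $\|\beta\|_F^2\le mB^2$. By (3), the averaged iterate satisfies
$$\mathbb E\,\mathrm{KL}(p_{b+\beta x}\|p_{b+\hat\beta x})\le 2mB/\sqrt n. \tag{4}$$
The prediction is $g_t(b+\hat\beta x)$. We make no claim about the running time of this procedure.

## IV. Generalization Analysis

We first show that $g_t(h)$ is a good decision for all distributions close to $p_h$. We then smooth it into a member of $\mathcal H$ and prove a matching lower bound.

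### A. The Exact Floor

**Lemma 1.** *For $r,t>0$ the following hold.*

1. *For all $q\in\mathcal Q$ and $h,h'$, we have $\mathrm{reg}(g_t(h),f(h'))\le\Phi(t)+\mathrm{KL}(p_{h'}\|p_h)/(tm)$.*
2. *We have $\Phi(t)\le\omega(t)$ and $\omega(r)\le\Phi(t)+2r/t$. Hence $\omega(0+)=\kappa$.*
3. *For every loss, $\omega\le\rho/2$. For the Brier loss, $\omega=\rho^2/4$.*

*Proof.* For part 1, apply the variational inequality $\mathbb E_{h'}Z\le\log\mathbb E_he^Z+\mathrm{KL}(p_{h'}\|p_h)$ to $Z=tm[L(g_t(h),y)-L(a,y)]$, and maximize over $a$. Together with (1), this gives the second inequality of part 2.

For the first inequality, fix $q,h,g,a$ and put $\delta_i=t(\ell_1(g_i)-\ell_1(a_i))$, so that $\|\delta\|_\infty\le t$. The expression in (2) equals
$$\frac1m\sum_i(\ell_0(g_i)-\ell_0(a_i))+\frac{A(h+\delta)-A(h)}{tm}.$$
By convexity, $A(h+\delta)-A(h)\le\langle\delta,f(h+\delta)\rangle$. The expression is therefore at most $\mathrm{reg}(g,f(h+\delta))$. The regret is convex and continuous in $g$ on a compact cube, so the minimax theorem gives
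$$\min_g\sup_{\|\delta\|_\infty\le t}\mathrm{reg}(g,f(h+\delta))=\sup_{\text{random }\delta}\ \min_g\mathbb E\,\mathrm{reg}(g,f(h+\delta))\le\omega(t).$$

For part 3, write $F=f(h+\delta)$. Let $g$ be optimal for $\mathbb EF$ and let $a$ be optimal for $F$. Since $L(g,\mathbb EF)\le L(a,\mathbb EF)$,
$$\mathrm{reg}(g,F)\le\frac1m\sum_i(\ell_1(g_i)-\ell_1(a_i))(F_i-\mathbb EF_i).$$
The terms involving $g$ have mean zero, and the others have mean at most $\mathrm{sd}(F)/2$. The Brier identity holds because the mean minimizes squared error. ∎

**Lemma 2.** *For every $q\in\mathcal Q$, $b$, $\beta$ and $t>0$, there are $[-1,1]$-valued functions $\bar g_1,\dots,\bar g_m$ in the unit ball of $\mathcal H$ such that, for all $x$,*
$$\mathrm{reg}(\bar g(x),f(b+\beta x))\le\Phi(t)+\sigma B/t.$$

*Proof.* Let $\xi$ be a standard Gaussian vector in $\mathbb R^D$, and set
$$\bar g(x)=\mathbb E\,g_t\big(b+\beta(x+\sigma\xi)\big).$$
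The functions $\varphi_x(\xi)=\exp(\langle x,\xi\rangle/\sigma-\|x\|^2/(2\sigma^2))$ satisfy $\mathbb E\varphi_x\varphi_{x'}=k(x,x')$, so they form a feature map for $k$. Shifting the Gaussian gives
$$\bar g_i(x)=\mathbb E\big[g_{t,i}(b+\sigma\beta\xi)\,\varphi_x(\xi)\big].$$
The coefficient of $\varphi_x$ is bounded by one, so $\|\bar g_i\|_{\mathcal H}\le1$.

Put $h=b+\beta x$ and $\delta=\sigma\beta\xi$. Convexity of the regret and Lemma 1 give
$$\mathrm{reg}(\bar g(x),f(h))\le\Phi(t)+\frac{\mathbb E\,\mathrm{KL}(p_h\|p_{h+\delta})}{tm}. \tag{5}$$
Since $\mathbb E\delta=0$, the identity in (1) bounds the numerator by $\mathbb E\|\delta\|_1\le m\sigma B$. ∎

**Lemma 3.** *For every integer $K>n$, we have $\mathcal E_n^\circ\ge(1-n/K)\,\omega(B/\sqrt K)$.*

*Proof.* Fix $q,h,\delta$ as in the definition of $\omega(B/\sqrt K)$. Take $b=h$, and let $x$ be uniform on the standard basis of $\mathbb R^K$. Let the columns of $\beta$ be independent copies of $\delta$. Every row then has norm at most $B$.

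With probability at least $1-n/K$, the test instance is absent from the sample. Its column is then independent of everything the learner has seen, so the conditional expected regret is at least $\min_g\mathbb E\,\mathrm{reg}(g,f(h+\delta))$. ∎

**Theorem 1.** *For every family $\mathcal Q$, every loss and every $B>0$,*
$$\boxed{\ \lim_{n\to\infty}\mathcal E_n=\lim_{n\to\infty}\mathcal E_n^\circ=\kappa.\ }$$
*More precisely, for all $n\ge2$ and $t>0$,*
$$\kappa\le\mathcal E_n^\circ\le\mathcal E_n\le\Phi(t)+\frac Bt\sqrt{\frac2{\log n}}+n^{-1/4}, \tag{6}$$
$$\frac12\,\omega\Big(\frac B{\sqrt{2n}}\Big)\le\mathcal E_n^\circ\le\Phi(t)+\frac{2B}{t\sqrt n}. \tag{7}$$
*Algorithm 1 achieves the upper bound in (6) for all $t$ simultaneously.*

*Proof.* The lower bounds follow from Lemmas 1 and 3, with $K\to\infty$ and $K=2n$ respectively. The upper bound in (6) combines Lemma 2 with the guarantee of Algorithm 1. The upper bound in (7) combines (4) with part 1 of Lemma 1. For the limit, let $n\to\infty$ and then $t\to0$ in (6). ∎

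**Remark 2.** Describing minimax risk by a modulus goes back to Donoho and Liu [12], and the trade between regret and divergence in Lemma 1 resembles the decision–estimation coefficient [13]. Improper kernel learning [15] and Gaussian smoothing [16] are also established devices. The two bounds meet exactly here because the free energy is convex: the effect of any change of small divergence per label is matched by a uniformly small field.

### B. Generalization Bound

Now let $(x,y)$ have any distribution with $\|x\|\le1$, not necessarily a model. For $\Theta=(q,b,\beta)$ as in Section II, let $R(\Theta)$ and $\hat R(\Theta)$ be the true and empirical label-averaged risks of the marginal predictor $x\mapsto f(b+\beta x)$.

**Theorem 2.** *The following are equivalent.*

*(a) $\mathcal Q$ has no first-order phase transition.*

*(b) $\mathcal E_n\to0$ for every loss.*

*(c) $\mathcal E_n^\circ\to0$ for the Brier loss.*

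*(d) For the Brier loss, $\mathbb E\sup_\Theta|R(\Theta)-\hat R(\Theta)|\to0$, uniformly over $m$, $D$ and the data distribution.*

*Moreover, let $e_n=\inf_t\{\Phi_{\rm Brier}(t)+\sigma B/t\}$, which tends to zero under (a). Consider any $[0,1]$-valued, $(1/\gamma)$-Lipschitz per-label loss, convex or not. For $u>0$, with probability at least $1-2e^{-u}$,*
$$\sup_\Theta|R(\Theta)-\hat R(\Theta)|\le\frac{4\sqrt{e_n}+2n^{-1/4}}{\gamma}+\sqrt{\frac u{2n}}. \tag{8}$$

*Proof.* Theorem 1 and Lemma 1 give the equivalence of (a), (b) and (c).

To prove (8), apply Lemma 2 with the Brier loss. It gives
$$\|\bar g(x)-f(b+\beta x)\|_1/m\le2\big(\Phi_{\rm Brier}(t)+\sigma B/t\big)^{1/2}.$$
Replacing the marginal predictor by $\bar g$ changes each of $R$ and $\hat R$ by at most $1/\gamma$ times this amount.

The unit ball of $\mathcal H$ has Rademacher complexity at most $n^{-1/4}$ [17]. By symmetrization and contraction, each one-sided uniform deviation for a single label has mean at most $2n^{-1/4}/\gamma$. The same holds for the average of these deviations over labels. One example changes that average by at most $1/n$. McDiarmid's inequality and optimization over $t$ now give (8).

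Thus (a) implies (d). Under (d), approximate empirical risk minimization over $\Theta$ has vanishing excess Brier risk on every model, because the true marginals are Bayes optimal. This gives (c). ∎

**Remark 3.** With the ramp loss, (8) is a margin bound for the Hamming error of the signs of the marginals. It contains no $m$, not even in a logarithm. It applies to every training method whose output lies in the class, including the regularized pseudo-likelihood of [1].

## V. Pairwise Label Correlations

Let $q(y)=\exp(\sum_{i<j}\alpha_{ij}y_iy_j)$, where $\alpha$ is symmetric with zero diagonal. We consider three families.

- The *spectral family* $\mathcal S_W$ requires $\lambda_{\max}(\alpha)-\lambda_{\min}(\alpha)\le W$.
- The *width family* $\mathcal W_W$ requires $\max_i\sum_j|\alpha_{ij}|\le W$.
- The *grid family* consists of boxes in $\mathbb Z^d$ with a fixed coupling $J>0$ between neighbours.

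The first two allow couplings of either sign. Both contain the Curie–Weiss factors $\alpha_{ij}=W/m$.

For $r>0$, let $M(r)$ be the limit of the average magnetization in the uniform field $r$. The limit is taken along Curie–Weiss factors for the first two families, and along growing cubes for the third [25, Chs. 2–3]. In the Curie–Weiss case, $M(r)$ is the unique positive root of
$$M=\tanh(WM+r). \tag{9}$$
The *spontaneous magnetization* is $\mu=M(0+)$.

### A. The Spectral Family

**Lemma 4.** *Every finitely valued random vector $X$ satisfies $\mathrm{sd}(\tanh X)\le\tanh(\mathrm{sd}X)$, where $\tanh$ acts coordinatewise.*

*Proof.* First let $X$ be scalar. Put $T=\tanh X$ and assume $s=\mathrm{sd}(T)>0$. We use the zero-bias kernel [18]
$$w(u)=\mathbb E[(T-\mathbb ET)\mathbf 1\{T>u\}].$$
It satisfies $0\le w\le\frac12\mathbb E|T-\mathbb ET|\le s/2$. Also $\mathrm{Cov}(T,G(T))=\int G'w$ for smooth $G$, and in particular $\int w=s^2$.

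Take $G=\operatorname{artanh}$. Its derivative increases with $|u|$, so
$$\big(G'(u)-G'(s)\big)\big(w(u)-\tfrac s2\mathbf 1\{|u|\le s\}\big)\ge0 .$$
The second factor integrates to zero. Integration therefore gives $\mathrm{Cov}(T,X)\ge s\operatorname{artanh}s$, and Cauchy–Schwarz gives $\mathrm{sd}(X)\ge\operatorname{artanh}s$.

The vector case follows from Jensen's inequality over coordinates. Indeed, $v\mapsto\tanh^2\sqrt v$ is concave, because its derivative at $v=s^2$ is the decreasing function $(\tanh s/s)\operatorname{sech}^2s$. ∎

**Lemma 5.** *Let $q\in\mathcal S_W$, and let $h$ be a finitely valued random field with $\mathrm{sd}(h)\le r$. Then $\mathrm{sd}(f(h))\le M(r)$.*

*Proof.* Let $S=(\alpha-\lambda_{\min}I)^{1/2}$, so that $\|S^2\|\le W$. For fixed $h$, the joint density proportional to $\exp(-\|z\|^2/2+\langle Sz+h,y\rangle)$ has $y$-marginal $p_h$. Its $z$-marginal $\pi_h$ satisfies $f(h)=\mathbb E_{\pi_h}\tanh(Sz+h)$.

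The Langevin diffusion for $\pi_h$ is
$$dz_u=(-z_u+ST_u)\,du+\sqrt2\,d\mathsf B_u,\qquad T_u=\tanh(Sz_u+h),\qquad z_0=0 .$$
Its drift is smooth and globally Lipschitz, so its law converges to $\pi_h$ in total variation [19, Thm. 2.1].

Drive the diffusions for all values of $h$ by the same Brownian motion. Fix its path, and take means and standard deviations over $h$ only. Centering removes the noise term, and we obtain
$$S(z_u-\mathbb Ez_u)=\int_0^ue^{-(u-v)}S^2(T_v-\mathbb ET_v)\,dv .$$
Let $s=\sup_u\mathrm{sd}(T_u)\le1$. The display gives $\mathrm{sd}(Sz_u+h)\le Ws+r$. Lemma 4 then gives $s\le\tanh(Ws+r)$, and hence $s\le M(r)$.

Since $\mathrm{sd}$ is a seminorm, the bound survives averaging $T_u$ over the Brownian path. Letting $u\to\infty$ completes the proof. ∎

For $W<1$, the infinitesimal form of Lemma 5 is the known bound $\mathrm{Cov}_h(y)\preceq(1-W)^{-1}I$ (see [20], [21]; the former also uses a Gaussian decomposition). Lemma 5 remains sharp at and beyond the threshold.

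### B. The Width Family

Write $H_i(h)=\operatorname{artanh}f_i(h)$. We use Weitz's telescoping argument [22]. Let $Z$ be the partition function of the labels other than $i$, as a function of their fields. Then
$$e^{2H_i(h)}=e^{2h_i}\,Z(h_{-i}+\alpha_{i\cdot})/Z(h_{-i}-\alpha_{i\cdot}).$$
Change the signs of the $\alpha_{ij}$ one at a time. The $j$th ratio is $\cosh(H^{(j)}+\alpha_{ij})/\cosh(H^{(j)}-\alpha_{ij})$. Here $H^{(j)}$ is the value of $H_j$ in the model without label $i$, at the field $h_{-i}$ plus a shift depending only on $\alpha$. With $U$ uniform on $[-1,1]$, taking logarithms gives
$$H_i(h)=h_i+\sum_{j\ne i}\alpha_{ij}\,\mathbb E_U\tanh\big(H^{(j)}+\alpha_{ij}U\big). \tag{10}$$
As in the analysis of trees in [23], we also use
$$|u-v|\le2a\ \Longrightarrow\ |\tanh u-\tanh v|\le2\tanh a. \tag{11}$$

**Lemma 6.** *Let $q\in\mathcal W_W$ and $\|h-h'\|_\infty\le2r$. Then $\|f(h)-f(h')\|_\infty\le2M(r)$.*

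*Proof.* Put $a=r+WM(r)$, so that $\tanh a=M(r)$. We show $|H_i(h)-H_i(h')|\le2a$ by induction on $m$. The case $m=1$ is immediate. In general, (10), (11) and the induction hypothesis bound the difference by $2r+2W\tanh a=2a$. One more application of (11) proves the lemma. ∎

### C. The Floor and the Spontaneous Magnetization

**Theorem 3.** *For each of the three families, $\rho(r)=M(r)$ and $\omega_{\rm Hamming}(r)=M(r)/2$. Consequently,*
$$\kappa_{\rm Hamming}=\frac\mu2,\qquad\kappa_{\rm Brier}=\frac{\mu^2}4 .$$
*For $\mathcal S_W$ and $\mathcal W_W$, label-independent learning is possible exactly when $W\le1$. For the planar grid,*
$$\lim_{n\to\infty}\mathcal E_n=\tfrac12\big(1-\sinh^{-4}2J\big)_+^{1/8}\qquad\text{under the Hamming loss.}$$

*Proof.* Lemma 5 gives $\rho\le M$ for $\mathcal S_W$. Lemma 6 gives it for $\mathcal W_W$, since a variable confined to an interval of length $2M$ has variance at most $M^2$.

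On the grid, $f_i$ increases in every field. Ding, Song and Sun [24, Thm. 1.1] prove that nonnegative couplings imply
$$f_i(h+r\mathbf 1)-f_i(h-r\mathbf 1)\le f_i(r\mathbf 1)-f_i(-r\mathbf 1)\quad\text{for every }h.$$
By spin-flip symmetry and Griffiths' inequality, the right side is at most $2M(r)$. So again $\rho\le M$.

Conversely, take $h=0$ and $\delta=\pm r\mathbf 1$ with equal probabilities. Then $\mathbb Ef(\delta)=0$, so every decision has expected Hamming regret $\|f(r\mathbf 1)\|_1/(2m)$. This tends to $M(r)/2$ along the sequence defining $M$. With Lemma 1,
$$M/2\le\omega_{\rm Hamming}\le\rho/2\le M/2 .$$
Lemma 1 now gives both floors. Equation (9) has $\mu=0$ exactly when $W\le1$, and the planar value of $\mu$ is the Onsager–Yang formula [26]. ∎

**Remark 4.** The floor rises steeply past the threshold. At $W=1.1$, the excess Hamming error is about $0.25$. On the planar grid at $J=0.45$, just above $J_c\approx0.4407$, it is about $0.37$. At $J_c$ itself, $M(r)\asymp r^{1/15}$ [27], so (7) gives $cn^{-1/30}\le\mathcal E_n^\circ\le Cn^{-1/32}$. We have not closed this gap.

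## VI. Learning Rates

This section uses the Hamming loss. Constants may depend on $B$ and $W$. The lower bounds rest on a standard form of Assouad's argument, which is valid for every loss.

**Lemma 7.** *Let $x$ be uniform on $x_1,\dots,x_K$. Let each $\tau\in\{\pm1\}^K$ index a possibly random model with sample law $P_\tau$. Suppose that:*

- *the regret of $g$ at $x_j$ is at least $r_{\tau_j}(g)-\varepsilon$, where $r_\pm\ge0$ and $r_++r_-\ge2c$;*
- *$\mathrm{TV}(P_\tau,P_{\tau'})\le\vartheta$ whenever $\tau$ and $\tau'$ differ in one coordinate.*

*Then every learner has excess risk at least $c(1-\vartheta)-\varepsilon$ on average over $\tau$.*

*Proof.* For each $j$, pair the indices that differ only in coordinate $j$. Integrate $r_++r_-$ against $\min(P_\tau,P_{\tau'})$, which has mass at least $1-\vartheta$. ∎

In particular, consider a single label with mean $\tau_j\nu$ at $x_j$, where $0<\nu\le\frac12$. Neighbouring samples have divergence $(n/K)\,2\nu\operatorname{artanh}\nu$. By Pinsker's inequality,
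$$n\nu^2\le K/5\ \Longrightarrow\ \text{excess risk}\ \ge\nu/4. \tag{12}$$
Take $m=1$, $x_j=e_j$, $\beta=B\tau/\sqrt K$ and $K=\lceil C\sqrt n\rceil$. This shows that $\mathcal E_n^\circ\ge cn^{-1/4}$ for every family containing ordinary logistic regression.

### A. Unknown Pairwise Correlations

**Theorem 4.** *For $\mathcal W_W$ and the Hamming loss,*
$$\mathcal E_n\asymp n^{-1/4}\ \ (W<1),\qquad \mathcal E_n\asymp n^{-1/8}\ \ (W=1),\qquad \mathcal E_n\to\mu/2>0\ \ (W>1).$$

*Proof.* Theorem 3 covers $W>1$, and the lower bound for $W<1$ was just shown.

*Upper bounds.* Let $W\le1$ and $B_1=B+1$. Define function classes by $\mathcal G_0=\{0\}$ and
$$\mathcal F_d=\{\tanh(c+G):c\in\mathbb R,\ G\in\mathcal G_d\},\qquad \mathcal G_{d+1}=\{\langle w,\cdot\rangle+WF:\|w\|\le B,\ F\in\overline{\mathrm{conv}}\,\mathcal F_d\}.$$
These classes are symmetric, and $|G|\le B_1$ on each $\mathcal G_d$.

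Put $c_0=B_1/2$ and $c_{d+1}=W\tanh c_d$. In every model, $H_i(b+\beta x)$ is uniformly within $2c_d$ of $b_i+G(x)$ for some $G\in\mathcal G_d$. For $d=0$ this follows from (10). For the induction step, approximate each $H^{(j)}$ in (10) and apply (11). Thus $f_i(b+\beta\,\cdot)$ is uniformly within $2c_d$ of $\mathcal F_d$. We have $c_d\le c_0W^d$. For $W=1$, the inequality $\coth^2c\ge c^{-2}+2/3$ gives $c_d^2\le3/(2d)$.

Let $\mathfrak R$ denote Rademacher complexity, without absolute values. As in [17],
$$\mathfrak R(\mathcal G_{d+1})\le B/\sqrt n+W\,\mathfrak R(\mathcal F_d).$$
We claim that $\mathfrak R(\mathcal F_d)\le\mathfrak R(\mathcal G_d)+C/\sqrt n$. Split $\mathcal F_d$ into three subclasses according to $c$.

- For $|c|\le B_1+2$, the claim is the contraction inequality.
- For $c>B_1+2$, put $\lambda=e^{-2(c-B_1-2)}$. Then $\tanh(c+G)=(1-\lambda E)/(1+\lambda E)$ with $E=e^{-2(G+B_1+2)}\le e^{-4}$. This is a $0.1$-Lipschitz function of $(G,\lambda)\in[-B_1,B_1]\times[0,1]$. Vector contraction [28] bounds the complexity by $0.1\sqrt2\,(\mathfrak R(\mathcal G_d)+n^{-1/2})$.
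- The case $c<-B_1-2$ is symmetric.

Each of the three suprema has variance $O(1/n)$ by bounded differences, so taking their union adds $O(n^{-1/2})$. This proves the claim.

Approximate least squares over $\mathcal F_d$, run separately for each label, therefore gives
$$\mathbb E(\hat F_i-f_i)^2\le4c_d^2+\frac C{\sqrt n}\sum_{j=0}^dW^j .$$
The Hamming regret of $\operatorname{sign}\hat F_i$ is at most $|\hat F_i-f_i|$. Taking $d=\lceil n^{1/4}\rceil$ proves both upper bounds.

*Lower bound at $W=1$.* Put $K=\lceil Cn^{3/4}\rceil$ and $r=B/\sqrt K$. By (9), $M(r)\asymp r^{1/3}$. Choose a Curie–Weiss cluster of $s$ labels whose magnetization $\nu$ at field $r$ is within a factor two of $M(r)$. Then $\nu\asymp n^{-1/8}$, and for large $C$ we have $\nu\le\frac12$ and $n\nu^2\le K/5$.

Take $N$ independent clusters. Give each its own uniform $\tau\in\{\pm1\}^K$, and give all its labels the weight vector $r\tau$. Permute the $Ns$ labels uniformly at random. Let $b=0$, and let $x$ be uniform on the standard basis. We show that, as $N\to\infty$, the other labels reveal nothing about the vector $\tau$ of a fixed label.

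Condition on the inputs, and call the $n$ observed values of a label its *column*. Given the fixed label's column and its $\tau$, the other columns are exchangeable, so only their histogram matters. That histogram is $V+\Sigma$. Here $V$ comes from the $s-1$ other members of the cluster, and $\Sigma$ is an independent sum of $N-1$ i.i.d. cluster histograms.

Fix two column patterns $a,a'$ and a histogram $v$ of $s-1$ columns. A cluster histogram equals each of $v+e_a$ and $v+e_{a'}$ with positive probability. So, with a fixed positive probability, it is generated by a fair choice between these two. Condition on the set of clusters generated in this way, of size $T$, and on the remaining histograms. Then $\Sigma$ is a constant plus $\mathrm{Bin}(T,\frac12)(e_a-e_{a'})$. Hence
$$\mathrm{TV}(\Sigma+e_a,\Sigma+e_{a'})\le C\,\mathbb E(T+1)^{-1/2}\to0 .$$
Changing one column at a time, we may replace $V$ by a constant at a cost of $o(1)$ in total variation. The learner is left with one informative column, so (12) gives $\mathcal E_n\ge\nu/4$. ∎

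### B. The Value of Knowing the Correlations

By Theorem 1, knowledge of $q$ never lowers the floor. It can nevertheless reduce the sample size exponentially, and the logarithm in (6) is unavoidable.

**Theorem 5.** *Let $B=1$, and let $\mathcal Q$ consist of all factors with $\mathrm{Cov}_h(y)\preceq2I$ for every $h$. For the Hamming loss,*
$$\mathcal E_n^\circ\asymp n^{-1/4},\qquad\mathcal E_n\asymp(\log n)^{-1/2}.$$

*Proof.* Here $f$ is 2-Lipschitz, so Lemma 1 gives $\Phi(t)\le t$. The informed rate follows from (7) and (12). Also $\mathrm{KL}(p_h\|p_{h+\delta})\le\|\delta\|^2$, so (5) with $t=\sigma$ gives $\mathcal E_n\le2\sigma+n^{-1/4}$. It remains to prove the blind lower bound.

*A source of admissible factors.* Put $D=\lceil8\log(2n)\rceil$. Use $D$ input blocks of $s$ labels each, and one output block of $Ds$ labels. For $\theta=(\theta_0,\dots,\theta_D)$, let $\Gamma\theta$ be the field equal to $\theta_a$ on input block $a$ and to $\theta_0/\sqrt D$ on the output block. Then $\Gamma^T\Gamma=sI$. For smooth $V$ with $\nabla^2V\succeq2I$, define
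$$q(y)=\int\exp\big(\langle\Gamma\theta,y\rangle-sV(\theta)\big)\,d\theta .$$
Under any field $h$, the labels are independent given $\theta$, with means $\tanh(\Gamma\theta+h)$. The density of $\theta$ is proportional to $e^{-sV}\prod_i\cosh((\Gamma\theta+h)_i)$, which is $s$-strongly log-concave. It therefore satisfies $\mathrm{Var}\,F\le s^{-1}\mathbb E\|\nabla F\|^2$ [29]. The law of total variance gives $\mathrm{Var}\langle v,y\rangle\le2\|v\|^2$, so $q\in\mathcal Q$.

*Storing independent signs.* By greedy packing and Hoeffding's inequality, there are $K\ge e^{D/8}\ge2n$ points $x_j\in\{\pm D^{-1/2}\}^D$ at mutual distance at least one. Let $\lambda>0$ solve $3\lambda/\sqrt D=\tanh((1+\lambda)/\sqrt D)$. Then $\lambda\ge\frac13\tanh1>\frac14$, so the centres $z_j=(0,\lambda x_j)$ are more than $\frac14$ apart.

Let $\zeta(\theta)=\theta_0\chi(\|\theta\|^2)$, where the fixed smooth cutoff equals one for $\|\theta\|\le\frac1{16}$ and zero for $\|\theta\|\ge\frac18$. The operator norm of $\nabla^2\zeta$ is at most an absolute constant $C_0$. With $\varepsilon_0=\min(1/C_0,1/16)$, set
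$$V_\tau(\theta)=\tfrac32\|\theta\|^2-\varepsilon_0\sum_j\tau_j\,\zeta(\theta-z_j).$$
The bumps have disjoint supports, so $\nabla^2V_\tau\succeq2I$.

Take $b=0$, with $\beta_i=e_a$ on input block $a$ and $\beta_i=0$ on the output block. At input $x_j$, the density of $\theta$ is proportional to $e^{-sF}$, where
$$F(\theta)=V_\tau(\theta)-\sum_{a=1}^D\log\cosh(\theta_a+x_{ja})-D\log\cosh(\theta_0/\sqrt D).$$
This function is strongly convex. Its gradient vanishes at $z_j+\tau_j\theta_*e_0$, where $\theta_*\in[\varepsilon_0/3,\varepsilon_0/2]$ solves $3\theta_*-\sqrt D\tanh(\theta_*/\sqrt D)=\varepsilon_0$.

As $s\to\infty$, the law of $\theta$ concentrates at this point. The output means therefore tend to $\tau_j\nu$, where $\nu=\tanh(\theta_*/\sqrt D)$. Near that point, $F$ depends on $\tau$ only through $\tau_j$. So changing another coordinate of $\tau$ changes the law of $y$ given $x_j$ by $o(1)$ in total variation.

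Half of the labels are outputs. Lemma 7 therefore applies with $c=\nu/4$, $\varepsilon=o(1)$ and $\vartheta=n/K+o(1)\le\frac12+o(1)$. Hence $\mathcal E_n\ge\nu/8$, which has order $(\log n)^{-1/2}$. ∎

## VII. Toy Example

Lemma 3 lets the feature dimension grow. The following example shows that many labels produce the same floor with one scalar feature. Take the Curie–Weiss factor with $W>1$ and $b=0$.

**Proposition 1.** *For $\mathcal S_W$ and $\mathcal W_W$, the Hamming and Brier floors are unchanged if $D=1$, for both blind and informed learners.*

*Proof.* Only the informed lower bound for $W>1$ needs proof. Under $p_0$, the labels are i.i.d. with mean $u=\tanh\theta$ given $\theta$, where $\theta$ has density proportional to $e^{-m\theta^2/(2W)}\cosh^m\theta$. Thus $u$ is symmetric, and $|u|\to\mu$ in probability by Laplace's method.

Fix $K>n$ and $\varepsilon>0$. Let $x$ be uniform on the points $x_j=j/K$, and put $\psi(v)=\operatorname{artanh}(\mu\tanh v)$. The vectors $(\psi(wx_j))_{j\le K}$ with $|w|\le B$ span $\mathbb R^K$. Indeed, $\psi$ is analytic and is not a polynomial. A vector $c$ orthogonal to all of them would satisfy $\sum_jc_jx_j^p=0$ for infinitely many $p$, which forces $c=0$.

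Integer combinations of a basis come within a bounded distance of every vector, and $\psi$ is odd. Hence, for each $\tau\in\{\pm1\}^K$, there are $w_1,\dots,w_N\in[-B,B]$ such that
$$T_\tau(x)=\tanh\sum_a\psi(w_ax)\quad\text{satisfies}\quad\tau_jT_\tau(x_j)\ge1-\varepsilon\ \text{ for all }j.$$
Pad with zeros so that $N$ is the same for all $\tau$. Assign these weights to $N$ labels chosen uniformly at random, and give the other labels weight zero. Now let $m\to\infty$.

Put $\Pi_x(u)=\prod_a(1+u\tanh(w_ax))$. Every unchosen label has mean
$$\mathbb E[u\Pi_x(u)]/\mathbb E\Pi_x(u)\to\mu T_\tau(x).$$
The regret is 1-Lipschitz in $f$ for the norm $\|\cdot\|_1/m$. So the regret at $x_j$ is at least $\mathrm{reg}(g,\tau_j\mu\mathbf 1)-\varepsilon-o(1)$. For both losses, $\mathrm{reg}(g,\mu\mathbf 1)+\mathrm{reg}(g,-\mu\mathbf 1)\ge2\kappa$.

It remains to compare the sample laws. Given the inputs, the likelihood ratio of the training labels against $p_0^{\otimes n}$ is the average, over distinct positions $i_1,\dots,i_N$, of
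$$\prod_{l=1}^n\frac{\prod_a\big(1+y^{(l)}_{i_a}\tanh(w_ax^{(l)})\big)}{\mathbb E\Pi_{x^{(l)}}(u)}.$$
Under $p_0^{\otimes n}$, and given the latent means $u_1,\dots,u_n$, this is a bounded U-statistic of i.i.d. columns. Its conditional variance is $O(1/m)$. Evaluating its conditional mean shows that it differs by $o(1)$ in $L^1$ from
$$\prod_l\big(1+\operatorname{sign}(u_l)\,T_\tau(x^{(l)})\big).$$
This is the density of $n$ independent signs with means $T_\tau(x^{(l)})$. If $\tau$ and $\tau'$ differ only at an unsampled point, corresponding means differ by at most $\varepsilon$.

Lemma 7 thus applies with $\vartheta=n/K+n\varepsilon+o(1)$. It gives an excess risk of at least $\kappa(1-n/K-n\varepsilon)-\varepsilon$. Let $\varepsilon\to0$ and $K\to\infty$. ∎

## VIII. Conclusion

For every family of label correlations, the excess risk attainable with a sample size independent of the number of labels is the free-energy quantity $\kappa$. Independent kernel learners attain it. Knowing the correlations can speed up convergence exponentially, but cannot lower the limit. Probability estimation and uniform generalization are label-independent exactly when there is no first-order phase transition. For the standard CorrLog families, the cost of such a transition in Hamming error is half the spontaneous magnetization.
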